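\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nI}[1]{\|#1\|_{\I}}

\begin{document}
\title{When Gibbs Draws Are as Good as Independent Draws in a
  Well-Specified Bayesian Hierarchical General Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
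\maketitle

\begin{abstract}
  We compare the block Gibbs sampler for a Bayesian linear mixed model
  with independent sampling from the posterior. The model has $N$
  observations, $d$ fixed and random effects, a normal or flat prior
  on the fixed effects, and a fixed number of precisions with gamma
  mixture priors. The design is arbitrary, except that the smallest
  eigenvalue $\iota$ of the Fisher information for the log precisions
  must exceed a multiple of $\log^2N$. Our results hold with high
  probability for data generated by the model. For functions, with
  four moments, of a fixed number of prespecified linear combinations
  of the effects, the Markov chain asymptotic variance is the posterior
  variance plus an explicit term of order at most $d/\iota^2$, with an
  error of order at most $d/\iota^{5/2}$. When $N$ and the dimension of
  each vector of random effects are at least a fixed fraction of $d$,
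  the sampler is asymptotically as efficient as independent sampling
  for all such combinations if and only if $\iota/\sqrt d\to\infty$,
  although its relaxation time is of order $d/\iota$ and may diverge.
  We also show that, up to logarithmic factors, as many as
  $\max(\iota,\iota^3/d)$ consecutive stationary draws of such a
  combination are close in total variation to a random sample, and that
  this number cannot be improved in general.
\end{abstract}

\section{Introduction}

Bayesian linear mixed models are routinely fitted by Gibbs sampling.
Let $Y$ be a vector of $N$ responses, let $X$ be a known $N\times p$
matrix and, for $j=1,\dots,r$, let $Z_j$ be a known $N\times k_j$
matrix. Write $Z=(Z_1\cdots Z_r)$ and $k_0=N$. We study the hierarchy
\begin{equation}\label{eq:model}
\begin{split}
Y\mid\beta,u,\lambda&\sim \mathrm N_N\Big(X\beta+\sum_{j=1}^rZ_ju_j,\ \lambda_0^{-1}I\Big)\\
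u_j\mid\lambda&\sim \mathrm N_{k_j}(0,\lambda_j^{-1}I),\qquad j=1,\dots,r\\
\beta&\sim \mathrm N_p(b,B^{-1})\quad\text{or flat}\\
\lambda_j&\sim\text{a finite mixture of proper gamma laws},\qquad j=0,\dots,r,
\end{split}
\end{equation}
with the usual conditional independence. Under the flat prior $X$ must
have full column rank. The effects $\xi=(\beta,u_1,\dots,u_r)$ have
dimension $d=p+k_1+\cdots+k_r$, and $\pi$ denotes the posterior of
$(\xi,\lambda)$. The case $r=1$, $X^TZ=0$ is the model of \citet{JJ},
except that they also allow a normal mixture prior for $\beta$, which
we do not treat.

The block Gibbs sampler alternates between $\xi$ and $\lambda$.
\citet{JJ} gave conditions for its geometric ergodicity, and hence for
a central limit theorem (CLT)
\begin{equation}\label{eq:clt}
\sqrt n\,(\bar g_n-\E_\pi g)\stackrel d\to \mathrm N(0,\sigma_g^2)
\end{equation}
for the average $\bar g_n$ of a function $g$ over $n$ iterations. Their
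purpose was to put Gibbs output on the same footing as a random sample
from the posterior. Geometric ergodicity does part of this, since it
justifies standard errors. It does not say how much of a random sample
the output is worth, that is, how $\sigma_g^2$ compares with
$\Var_\pi g$.

The convergence rate answers that question for the worst function $g$.
Users, however, mostly report means and probabilities for regression
coefficients, contrasts and fitted values. We therefore consider
functions of $\zeta=L^T\xi$, where $L$ is a $d\times q$ matrix of rank
$q$ chosen without looking at $Y$. For these functions the convergence
rate turns out to be a poor guide.

Suppose the data come from \eqref{eq:model} with precisions
$\lambda^*$. Let $\I$ be the Fisher information for $\log\lambda$ at
$\lambda^*$, let $\iota$ be its smallest eigenvalue, and put
$K=\mathrm{diag}(k_0,\dots,k_r)$. Keep $r$, $q$, $\lambda^*$ and the
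priors of the precisions fixed, and assume that $\iota$ exceeds a large
multiple of $\log^2N$. Theorem~\ref{thm:var} shows that, with high
probability and uniformly over such designs and over $g(\zeta)$ with
bounded fourth moment,
\begin{equation}\label{eq:intro}
\sigma_g^2=\Var_\pi g+a^T\I^{-1}K\I^{-1}a+O(d\,\iota^{-5/2}).
\end{equation}
Here $a$ is the gradient of $\E_\pi(g\mid\lambda)$ with respect to the
log variances at $\lambda^*$, and the middle term is $O(d/\iota^2)$.

If every $k_j$ is at least a fixed fraction of $d$, then
$\iota\gg\sqrt d$ is necessary as well as sufficient for the excess
variance to vanish for all $\zeta$ (Corollary~\ref{cor}), while the
relaxation time is of order $d/\iota$. Thus in the range
$\sqrt d\ll\iota\ll d$ the chain becomes arbitrarily slow and yet
estimates the effects with the efficiency of independent sampling.
Theorem~\ref{thm:tv} makes the comparison for the whole output. It
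bounds the total variation distance between $n$ consecutive stationary
draws of $\zeta$ and a random sample of size $n$.

Previous work on this sampler has concentrated on the chain as a whole.
Conditions for geometric ergodicity were given by \citet{HG},
\citet{RH} and \citet{AH}, and for heavy-tailed random effects by
\citet{CH}, whose simulations show scale parameters mixing much more
slowly than regression coefficients. For growing models built from
groups, \citet{QH} and \citet{JH} show that the rate tends to zero when
replication grows quickly, and \citet{YR} and \citet{AZ} obtain bounded
mixing times. \citet{ABPS} show that the precision slows down in inverse
problems, and \citet{RRJW} develop general function-specific mixing
bounds. The closest ideas to ours are the covariance identities of
\citet{LWK}, the normal approximation of \citet{SR} that links the Gibbs
rate to missing information, and the expansions in the variance
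components of \citet{KH} and \citet{KS}. Together these suggest
\eqref{eq:intro}. They do not prove it, because an asymptotic variance
can be dominated by regions of negligible posterior mass. We are not
aware of an earlier proof of \eqref{eq:intro}, of the threshold
$\sqrt d$, or of a total variation comparison like
Theorem~\ref{thm:tv}.

Section~\ref{sec:gibbs} describes the sampler, and
Section~\ref{sec:eff} treats the asymptotic variance. The comparison in
total variation and its use for interval estimation are in
Section~\ref{sec:int}. Section~\ref{sec:ex} works out an example. The
longer proofs are collected in the appendix.

\section{The Gibbs Sampler}\label{sec:gibbs}

Given $\lambda$ and $y$, the vector $\xi$ is normal. Put
$u_0=y-X\beta-\sum_{j\ge1}Z_ju_j$. Given $\xi$ and $y$, the precisions
are independent, and the density of $\lambda_j$ is proportional to its
prior density times $\lambda_j^{k_j/2}e^{-\lambda_j|u_j|^2/2}$. This is
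a gamma mixture whose weights depend on $\xi$. (The conditionals
displayed in the preprint of \citet{JJ} retain the prior weights. We use
the exact conditionals.) The sampler produces
\[
\lambda^{(1)}\to\xi_1\to\lambda^{(2)}\to\xi_2\to\cdots,
\]
and we write $\zeta_t=L^T\xi_t$. The transition densities are positive,
so the chain is Harris ergodic. Both marginal chains are reversible.

Let $P$ be the Markov operator of the $\lambda$ chain on $L^2(\pi)$. It
is positive semidefinite, and its Dirichlet form is
\[
\cE(f)=\langle f,(I-P)f\rangle=\E_\pi\Var_\pi(f\mid\xi).
\]
The spectral gap is $\gamma=\inf_f\cE(f)/\Var_\pi f$, and $1/\gamma$ is
the relaxation time. For centered $h$ define
\[
\|h\|_{-1}^2=\sum_{t\ge0}\langle h,P^th\rangle
=\sup_f\frac{\langle h,f\rangle^2}{\cE(f)}\le\frac{\|h\|_2^2}{\gamma}.
\]
If $g=g(\zeta)$ and $h=\E_\pi(g\mid\lambda)-\E_\pi g$, then the
autocovariance of $g(\zeta_t)$ at lag $t\ge1$ is
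$\langle h,P^{t-1}h\rangle$ \citep{LWK}. Hence
\begin{equation}\label{eq:sigma}
\sigma_g^2=\Var_\pi g+2\|h\|_{-1}^2 .
\end{equation}
When this is finite, \eqref{eq:clt} holds in stationarity \citep{KV} and
therefore from every initial distribution \citep[Proposition
17.1.6]{MT}.

From now on $Y$ is generated from \eqref{eq:model} with
$\lambda=\lambda^*$. The vector $\beta$ is drawn from its prior if that
prior is normal, and is arbitrary if it is flat. It is convenient to
standardize. Let
\[
\omega=\big(\sqrt{\lambda_0^*}\,u_0,\ \dots,\ \sqrt{\lambda_r^*}\,u_r,\ B^{1/2}(\beta-b)\big),
\]
omitting the last block under the flat prior. Under the normal prior
$Y-Xb=A\omega$ for a known matrix $A$ of full row rank. Under the flat
prior the $N-p$ error contrasts have this form. Set
$T=(AA^T)^{-1/2}A$ and $z=T\omega$. Then $TT^T=I$, and $z$ is an
observed standard normal vector. Given $y$, the map $\xi\mapsto\omega$
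is an affine bijection onto $\{\omega:T\omega=z\}$.

We replace $\lambda$ by $x\in(-1,\infty)^{r+1}$, where
$v_j=1+x_j=\lambda_j^*/\lambda_j$. Let $D_j$ be the coordinate
projection onto the block of $\omega$ belonging to $u_j$, and put
\[
D(x)=\sum_{j=0}^rx_jD_j,\quad H_j=TD_jT^T,\quad H(x)=TD(x)T^T,\quad
M=\{I+H(x)\}^{-1}.
\]
The posterior is the conditional law given $z$ in the model
$\omega\mid x\sim\mathrm N(0,I+D(x))$. In particular, $x$ has posterior
density proportional to $e^{-U}$, where
\begin{equation}\label{eq:U}
U(x)=\tfrac12\log\det\{I+H(x)\}+\tfrac12z^TMz+\sum_{j=0}^rU_j(v_j)
\end{equation}
and $e^{-U_j}$ is the prior density of $v_j$.

Given $y$, the vector $\zeta$ is an invertible affine function of
$\ell^T\omega$ for a nonrandom matrix $\ell$ with $T\ell=0$ and
$\ell^T\ell=I_q$. Every such $\ell$ comes from some $L$. As our results
hold simultaneously for all $g$, we may take $\zeta=\ell^T\omega$. Then
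$\zeta\mid x,y\sim\mathrm N(\mu(x),V(x))$, where
\begin{equation}\label{eq:muV}
\mu(x)=\ell^TD(x)T^TMz,\qquad
V(x)=I+\ell^TD(x)\ell-\ell^TD(x)T^TMTD(x)\ell .
\end{equation}

\section{Asymptotic Efficiency}\label{sec:eff}

\subsection{Measures of Information}

The Fisher information in $z$ at $x=0$ is $\I_{ij}=\frac12\tr(H_iH_j)$.
Under the flat prior this is the usual restricted likelihood
information. We assume $\iota>0$ and write
\[
\nI x^2=x^T\I x=\tfrac12\|H(x)\|_F^2,\qquad s_j^2=(\I^{-1})_{jj},
\]
where $\|\cdot\|_F$ is the Frobenius norm. If $\zeta$ were also
observed, the information would be $\I+J$, where
\[
x^TJx=\|TD(x)\ell\|_F^2+\tfrac12\|\ell^TD(x)\ell\|_F^2 .
\]
We measure the relative gain by
\[
\eps^2=\tr(\I^{-1}J)+N^{-1}.
\]
If all the effects were observed, the information would be $K/2$. We
need a global version of its ratio to $\I$. Let $\kappa$ be the smallest
number such that
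\begin{equation}\label{eq:kappa}
\sum_{j=0}^rk_j(x_j^2\wedge1)\le\kappa\,\tr\{H(x)^2\wedge I\}
\quad\text{for all }x\in[-1,\infty)^{r+1},
\end{equation}
where the trace is the sum of $t^2\wedge1$ over the eigenvalues $t$ of
$H(x)$.

\begin{lemma}\label{lem:info}
We have $2\iota\le\min_jk_j$ and
$\tr\{H(x)^2\wedge I\}\ge2\iota(|x|_\infty^2\wedge1)$. Moreover,
\[
K\preceq2\kappa\I,\qquad J\preceq\eps^2\I,\qquad
1\le\kappa\le\frac{2d}\iota,\qquad \eps^2\le\frac{q+1}\iota .
\]
\end{lemma}

\begin{proof}
Since $0\preceq H_j\preceq I$ and $\rank H_j\le k_j$, we get
$2\iota\le\tr H_j^2\le k_j$ and $\kappa\ge1$. If $|x|_\infty\le1$, then
$\|H(x)\|\le1$ and the truncated trace equals
$2\nI x^2\ge2\iota|x|^2$. The truncated trace increases along rays,
which gives its lower bound for all $x$. Taking $x$ small in
\eqref{eq:kappa} gives $K\preceq2\kappa\I$.

The terms $j\ge1$ in \eqref{eq:kappa} therefore total at most
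$d/(2\iota)$ times the trace. If $N\le2d$, the term $j=0$ is at most
$d/\iota$ times the trace. If $N>2d$, it is at most $2\le d/\iota$ times
the trace, because $x_0$ is an eigenvalue of $H(x)$ with multiplicity at
least $N-\rank(X,Z)>N/2$. The bound on $J$ is immediate. Finally,
$x^TJx\le\|D(x)\ell\|_F^2=\sum_jx_j^2\|D_j\ell\|_F^2$, so
\begin{equation}\label{eq:trJ}
\tr(\I^{-1}J)\le\sum_js_j^2\|D_j\ell\|_F^2\le q/\iota .
\end{equation}
Since $N\ge\iota$, this gives the bound on $\eps^2$.
\end{proof}

Fix $\delta\in(0,1/2)$. Unless stated otherwise, $c$ and $C$, with or
without subscripts, are positive constants that depend only on $r$, $q$,
$\delta$, $\lambda^*$ and the priors of the precisions. They do not
depend on $X$, $Z$, $b$, $B$, $L$ or the dimensions. We write $\asymp$
for equality up to such constants. Our condition on the design is
\begin{equation}\label{eq:cond}
N\ge2\quad\text{and}\quad\iota\ge C_0\log^2N,
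\end{equation}
with $C_0$ sufficiently large. It forces $\iota$, $N$, every $k_j$ and
$1/\eps$ to be large. Under \eqref{eq:cond}, Lemma~\ref{lem:event}
constructs, for each $L$, a set $\Omega$ of data sets with
$\Pr(\Omega)\ge1-\delta$.

\subsection{The Asymptotic Variance}

By \eqref{eq:sigma} we must evaluate $\|h\|_{-1}$. This norm can be
computed directly for the scores $\partial_wU=w^T\nabla U$.

\begin{proposition}\label{prop:score}
Assume \eqref{eq:cond}. On $\Omega$, for every $w\in\mathbb R^{r+1}$, we
have $\E_\pi\partial_wU=0$ and
\[
\big|\,2\|\partial_wU\|_{-1}^2-w^TKw\,\big|\le C\iota^{-1/2}\,w^TKw .
\]
\end{proposition}
\begin{proof} This is proved in Appendix~\ref{app:score}. \end{proof}

Next, $h$ is nearly a score. Let $a=\nabla h(0)$ and
$\|g\|_4=(\E_\pi|g-\E_\pi g|^4)^{1/4}$. No smoothness of $g$ is needed.

\begin{proposition}\label{prop:h}
Assume \eqref{eq:cond}. On $\Omega$, for every $g=g(\zeta)$ with
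$\|g\|_4<\infty$, the vector $w=\I^{-1}a$ satisfies
\[
\nI w\le C\eps\|g\|_4,\qquad
\|h-\partial_wU\|_2\le C\eps\,\iota^{-1/2}\|g\|_4 .
\]
\end{proposition}
\begin{proof} This is proved in Appendix~\ref{app:h}. \end{proof}

The spectral gap is used only to control the remainder.

\begin{proposition}\label{prop:gap}
Assume \eqref{eq:cond}. On $\Omega$,
$\ c\max_jk_js_j^2\le1/\gamma\le C\kappa$.
\end{proposition}
\begin{proof} This is proved in Appendix~\ref{app:gap}. \end{proof}

\begin{theorem}\label{thm:var}
Assume \eqref{eq:cond}. On $\Omega$, and hence with probability at least
$1-\delta$, the CLT \eqref{eq:clt} holds from any initial distribution
for every $g=g(\zeta)$ with $\|g\|_4<\infty$, and
\begin{equation}\label{eq:sand}
\big|\sigma_g^2-\Var_\pi g-a^T\I^{-1}K\I^{-1}a\big|
\le C\iota^{-1/2}\kappa\eps^2\|g\|_4^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:upper}
0\le\sigma_g^2-\Var_\pi g\le C\kappa\eps^2\|g\|_4^2
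\le C'\frac d{\iota^2}\|g\|_4^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\|g\|_4=1$ and $w=\I^{-1}a$. Lemma~\ref{lem:info} and
Proposition~\ref{prop:h} give
$w^TKw\le2\kappa\nI w^2\le C\kappa\eps^2$. By Propositions~\ref{prop:h}
and~\ref{prop:gap},
$\|h-\partial_wU\|_{-1}\le C\eps\sqrt{\kappa/\iota}$.
Proposition~\ref{prop:score} now yields
\[
\big|\sqrt2\,\|h\|_{-1}-(w^TKw)^{1/2}\big|\le C\eps\sqrt{\kappa/\iota}.
\]
Both terms on the left are at most $C\eps\sqrt\kappa$. Multiply by their
sum and use \eqref{eq:sigma}.
\end{proof}

\begin{example}
The bound in terms of $\kappa$ is useful when factors differ greatly in
size. In a complete $k_1\times k_2$ crossed design with a flat
intercept, $H(x)$ has the eigenvalue $x_0$ with multiplicity
$(k_1-1)(k_2-1)$ and the eigenvalues $(1-\rho_j)x_0+\rho_jx_j$ with
multiplicities $k_j-1$, where $c\le\rho_j\le1$. Hence $\kappa\le C$ and
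$\iota\asymp k_1\wedge k_2$. If $k_1\wedge k_2\ge C\log^2N$, the excess
variance is at most $C\|g\|_4^2/(k_1\wedge k_2)$ on $\Omega$.
\end{example}

\subsection{The Threshold}

The order $d/\iota^2$ is attained in every design with substantial
missing information in which no $k_j$ is small relative to $d$.

\begin{theorem}\label{thm:sharp}
Fix $\theta>0$ and allow the constants to depend on it. Assume
\eqref{eq:cond} and $\min_{0\le j\le r}k_j\ge\theta d$. Then
$1/\gamma\asymp d/\iota$ on $\Omega$. If also $d\ge C_0\iota$, there is
a scalar $\zeta=L^T\xi$, with $L$ not depending on the data, such that
with probability at least $1-2\delta$ some indicator $g=1(\zeta\le t)$
satisfies
\[
\sigma_g^2-\Var_\pi g\ge c\,d/\iota^2 .
\]
\end{theorem}

\begin{proof}
Choose $j$ with $s_j^2\ge1/\{(r+1)\iota\}$. Then
$k_js_j^2\ge cd/\iota$, and the first claim follows from
Proposition~\ref{prop:gap} and Lemma~\ref{lem:info}. If $d\ge C_0\iota$,
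then $k_js_j^2>8$.

Let $w$ be column $j$ of $\I^{-1}$, so that $w_j=s_j^2$ and
$\|H(w)\|_F^2=2s_j^2$. Let $\Pi=I-T^TT$. Suppose that $\|TD(w)\Pi\|$ and
$\|\Pi D(w)\Pi\|$ were both at most $s_j^2/4$. Then
$\|D(w)-T^TH(w)T\|\le s_j^2/2$. As $D(w)$ has the eigenvalue $s_j^2$
with multiplicity at least $k_j$, the matrix $H(w)$ would have $k_j$
eigenvalues of at least $s_j^2/2$. This gives $k_js_j^2\le8$, a
contradiction. So there is a unit vector $\ell$ with $T\ell=0$ and
\[
|TD(w)\ell|\vee|\ell^TD(w)\ell|\ge s_j^2/4 .
\]
Let $\varphi$ be the standard normal density. For
$g=1(\ell^T\omega\le t)$ with $t=\pm1$, \eqref{eq:muV} gives
\[
a^Tw=-\varphi(1)\big\{\ell^TD(w)T^Tz+\tfrac t2\,\ell^TD(w)\ell\big\}.
\]
The first term in braces is $\mathrm N(0,|TD(w)\ell|^2)$. With
probability at least $1-\delta$, one of the two values of $t$ therefore
gives $|a^Tw|\ge cs_j^2$. Then
$a^T\I^{-1}K\I^{-1}a\ge k_j(a^Tw)^2\ge cd/\iota^2$, while the error in
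\eqref{eq:sand} is at most $Cd\iota^{-5/2}$.
\end{proof}

\begin{corollary}\label{cor}
Consider a sequence of designs with $r$, $\lambda^*$ and the priors of
the precisions fixed, $N\ge2$, $\iota/\log^2N\to\infty$ and
$\min_jk_j\ge\theta d$ for a fixed $\theta>0$. Then
\[
\sup_{g=g(\zeta),\ |g|\le1}(\sigma_g^2-\Var_\pi g)\to0
\quad\text{in probability}
\]
for every sequence of prespecified scalar combinations $\zeta$ if and
only if $\iota/\sqrt d\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency is \eqref{eq:upper}, since $\delta$ is arbitrary. If
$\iota/\sqrt d$ is bounded along a subsequence, then $d/\iota\to\infty$
along it and Theorem~\ref{thm:sharp} applies.
\end{proof}

\begin{example}
Consider smoothing with $r=1$, $k_1=N$, a flat prior and bounded $p$.
Suppose the $i$th largest eigenvalue of $Z^TZ$ is of order $Ni^{-\nu}$
for a fixed $\nu>1$. By interlacing, the $i$th eigenvalue of $H_1=I-H_0$
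is of order $1\wedge Ni^{-\nu}$. So $\I_{00}$ is of order $N$, $\I_{11}$
is of order $N^{1/\nu}$ and $\I_{01}=O(N^{1/\nu})$, whence $\iota$ is of
order $N^{1/\nu}$. The relaxation time is of order $N^{1-1/\nu}$ and
always diverges. The excess variance for the worst $\zeta$ is of order
$N^{1-2/\nu}$ and vanishes exactly when $\nu<2$. A Brownian motion
observed with noise on a regular grid has $\nu=2$, the critical value.
\end{example}

\subsection{Regression Coefficients}

For regression coefficients $\eps^2$ can be much smaller than $1/\iota$.
The first case below is the orthogonality assumed by \citet{JJ}. The
second includes a treatment assigned by coin tossing.

\begin{proposition}\label{prop:beta}
\begin{enumerate}
\item If $X^TZ=0$, $\rank(X,Z)<N$ and $\zeta$ is a function of $\beta$,
  then $\eps^2\le(2q+1)/\{N-\rank(X,Z)\}$.
\item Let the prior on $\beta$ be flat and $\zeta=\beta_p$. Suppose the
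  last column of $X$ has independent entries with mean $0$, variance $1$
  and fourth moment at most $3$. Mark quantities for the model without
  this column by $\circ$. Suppose that $\I^\circ$ is nonsingular and
  that the residual degrees of freedom $N_{\rm res}=\tr H_0^\circ$ are
  at least $C$. Then, with probability at least $1-\delta$ over the
  column, $\I\succeq\I^\circ/2$ and $\eps^2\le C/N_{\rm res}$.
\end{enumerate}
\end{proposition}
\begin{proof} This is proved in Appendix~\ref{app:beta}. \end{proof}

If the denominator in either bound is at least a fixed fraction of $d$,
then $\kappa\eps^2=O(1/\iota)$. Under \eqref{eq:cond}, such coefficients
are estimated with nearly the efficiency of independent sampling even
far below the threshold $\iota=\sqrt d$.

\section{Interval Estimation}\label{sec:int}

Suppose that a user ignores the dependence and reports
$\bar g_n\pm t_*\hat s_n/\sqrt n$, where $\hat s_n^2$ is the ordinary
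sample variance. The limiting coverage is
$\Pr\{|\mathrm N(0,1)|\le t_*(\Var_\pi g)^{1/2}/\sigma_g\}$. In the
setting of Theorem~\ref{thm:var} this falls short of the nominal level
by at most $C\kappa\eps^2\|g\|_4^2/\Var_\pi g$.

A stronger comparison covers all procedures at a finite run length. Let
$\Delta_n$ be the total variation distance between the law of
$(\zeta_1,\dots,\zeta_n)$ under the stationary sampler and the law of
$n$ independent draws of $\zeta$ from the posterior. Any interval,
quantile estimate or stopping rule based on at most $n$ of these draws
has error probabilities within $\Delta_n$ of their values under random
sampling. For a nonstationary start, add the total variation distance
remaining at the end of the burn-in.

The next lemma holds for any two-block Gibbs sampler. It allows for the
fact that $\zeta_t$ influences $\lambda^{(t+1)}$.

\begin{lemma}\label{lem:tv}
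Consider a two-block Gibbs sampler for $(x,\xi)$ whose $x$ chain has
spectral gap $\gamma$, and let $\zeta$ be a function of $\xi$. Let
$R(x,\cdot)$ be the density of the law of $\zeta$ given $x$ with respect
to its marginal law $\pi_\zeta$. Suppose that, for a set $\cA$ and some
$\eta>0$,
\[
\sup_{x\in\cA}\int\big(\sqrt{R(x,\cdot)}-1\big)^2d\pi_\zeta\le\eta^2,
\qquad
\pi\{x\notin\cA\text{ or }R(x,\zeta)>5/4\}\le\eta^4 .
\]
Then $\Delta_n\le C\eta^2\sqrt{n\,(n\wedge\gamma^{-1})}$ for all $n$,
with $C$ universal.
\end{lemma}
\begin{proof} This is proved in Appendix~\ref{app:tvlem}. \end{proof}

\begin{theorem}\label{thm:tv}
Assume \eqref{eq:cond}. On $\Omega$, for all $n$,
\[
\Delta_n\le C\eps^2\log(1/\eps)\sqrt{n\,(n\wedge\kappa)} .
\]
If also $\sigma_g^2-\Var_\pi g\ge\theta\kappa\eps^2$ for some $\theta>0$
and some $g=g(\zeta)$ with $|g|\le1$, then for all $n\ge2$
\[
\Delta_n\ge c\min\{1,\ \eps^4\,n\,(n\wedge\kappa)\},
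\]
where $c$ may depend on $\theta$.
\end{theorem}
\begin{proof} This is proved in Appendix~\ref{app:tv}. \end{proof}

Put $n_*=\max(\iota,\iota^3/d)$. By Lemma~\ref{lem:info}, $\Delta_n$ is
small whenever $n\ll n_*/\log^2\iota$. For the combination in
Theorem~\ref{thm:sharp}, \eqref{eq:upper} and Lemma~\ref{lem:info} force
$\kappa\asymp d/\iota$ and $\eps^2\asymp1/\iota$, so $\Delta_n\ge c$ for
$n\ge n_*$. The horizon $n_*$ is thus sharp up to the logarithmic
factor. We do not know whether that factor, or the logarithm in
\eqref{eq:cond}, can be removed.

\section{A Numerical Example}\label{sec:ex}

Take $G$ groups of $m\ge2$ observations, with a flat prior on a common
intercept. Let the effect of each group be a sum of $k/G$ random
effects, divided by $\sqrt{k/G}$, so that $r=1$ and $k_1=k$. The law of
the data does not depend on $k$, but the sampler does. The case $k=G$ is
the balanced random intercept design.

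Let $\rho=m\lambda_0^*/(m\lambda_0^*+\lambda_1^*)$,
$e=(1-\rho,\rho)^T$ and $e_0=(1,0)^T$. Then
\[
\I=\tfrac12\{(N-G)e_0e_0^T+(G-1)ee^T\},\qquad
\I^{-1}e=\Big(0,\ \frac2{\rho(G-1)}\Big)^T,
\]
and $\iota\asymp G$. For the standardized intercept $\zeta$ we have
$\mu(x)=0$, $V(x)=1+e^Tx$ and $\tr(\I^{-1}J)=1/(G-1)$. For
$g=1(\zeta\le1)$ we have $a=-\varphi(1)e/2$. If $G\ge C\log^2N$,
Theorem~\ref{thm:var} gives, on $\Omega$,
\begin{equation}\label{eq:ex}
\sigma_g^2-\Var_\pi g=\frac{\varphi(1)^2\,k}{\rho^2(G-1)^2}\,\{1+O(G^{-1/2})\}.
\end{equation}
So the threshold $G=\sqrt k$ can be seen in a regression coefficient.

Table~\ref{tab} evaluates the leading term. Its second row is the ratio
of complete to observed information for $\lambda_1$, which bounds the
relaxation time from below up to a constant.

\begin{table}[h]
\caption{Values for $G=100$, $m=4$ and $\lambda_0^*=\lambda_1^*$,
computed from the leading term of \eqref{eq:ex} with
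$\Var_\pi g\approx0.1335$. They are not simulation results.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lrrrr}
\hline
$k$ & $10^2$ & $10^3$ & $10^4$ & $10^5$\\
$ks_1^2/2$ & 1.6 & 16 & 160 & 1600\\
$\sigma_g^2/\Var_\pi g$ & 1.007 & 1.07 & 1.7 & 8.0\\
\hline
\end{tabular}
\end{table}

For the balanced random intercept design, the drift rate of
\citet[Example 3.1]{JJ} tends to one as $k$ grows. In contrast,
\eqref{eq:ex} with $k=G$ shows that the loss of efficiency for the
intercept is of order $1/k$. By Theorem~\ref{thm:tv}, it takes about
$k^2$ consecutive stationary draws of the intercept, up to logarithmic
factors, before any test can tell them from a random sample.

\appendix
\section{Appendix}

\subsection{The Posterior of the Variance Components}

Condition \eqref{eq:cond} is assumed wherever $\Omega$ appears, and
$C_0$ is chosen after all other constants. We often use
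$|x|\le\iota^{-1/2}\nI x$. Define
\[
m(x)=1\vee\max_jv_j^{-1},\quad
\Psi(x)=\tr\{(M-I)^2(M+I)^{-1}\},\quad
\psi(x)=1+\Psi+\sum_j\frac{x_j^2}{v_j^2}.
\]
An eigenvalue $t$ of $H(x)$ contributes $t^2/\{(1+t)(2+t)\}$ to $\Psi$.
The derivative of the logarithm of this term with respect to $\log|t|$
is $1/(1+t)+2/(2+t)$. Also $I+H(x)=T\{I+D(x)\}T^T\succeq I/m$. These
facts give
\begin{equation}\label{eq:psi}
\|M\|\le m,\quad\psi\asymp\Psi+m^2,\quad
6\Psi\ge\tr\{H(x)^2\wedge I\},\quad 0\le x^T\nabla\psi\le3m\psi .
\end{equation}
Let $\cC=\{|x|_\infty\le c_0\}$, where $c_0\le1/\{4(r+1)\}$ is a small
constant depending only on $r$. By \eqref{eq:psi} and
Lemma~\ref{lem:info},
\begin{equation}\label{eq:inout}
\psi\asymp1+\nI x^2\ \text{ on }\cC,\qquad\psi\ge c\iota\ \text{ off }\cC .
\end{equation}
Let $\mu_1(x)=\ell^TD(x)T^Tz$ and $V_1(x)=\ell^TD(x)\ell$ be the linear
parts of \eqref{eq:muV}.

\begin{lemma}\label{lem:event}
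There is an event $\Omega$ of probability at least $1-\delta$ on which
$|z|\le N$ and the following hold.
\begin{enumerate}
\item[(a)] $|\I^{-1/2}\nabla U(0)|\le C$ and, for $x\in\cC$,
\[
\|\I^{-1/2}\nabla^2U(x)\I^{-1/2}-I\|\le\tfrac12\wedge C\iota^{-1/2}(1+\nI x).
\]
\item[(b)] For $x\in\cC$,
\[
|\mu_1|+\|V_1\|\le C\eps\nI x,\qquad
|\mu-\mu_1|+\|V-I-V_1\|\le C\eps\nI x\,|x| .
\]
\item[(c)] For all $x$ and $j$,
\[
x^T\nabla U(x)\ge c\psi-C,\qquad v_j\,z^TMH_jMz\le C(k_j+\psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Q(A)=z^TAz-\tr A$, so that $\E\,Q(A)^2\le2\|A\|_F^2$. The
first two terms of \eqref{eq:U} add up to
$\frac12\{\log\det(I+H)+\tr M\}+\frac12Q(M)$. The nonrandom part has
gradient zero at $0$. Its second derivative in the direction $w$ is
\[
\tr\{MH(w)MH(w)M\}-\tfrac12\tr\{MH(w)MH(w)\}=\nI w^2\{1+O(|x|)\}.
\]
Choose $c_0$ so that the relative error is at most $1/4$ on $\cC$.

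For the random part, expand $M=\sum_n\{-H(x)\}^n$. Let $w,w'$ belong to
a fixed $\I$-orthonormal basis. The derivative
$\partial_w\partial_{w'}Q(H(x)^n)$ is a sum of $n(n-1)(r+1)^{n-2}$
terms. Each is a monomial in $x$ of degree $n-2$ times $Q(A)$, where $A$
is a product of $H(w)$, $H(w')$ and matrices $H_j$. Here
$\|A\|_F\le\|H(w)\|_F\|H(w')\|\le(2/\iota)^{1/2}$. Therefore
\[
\E\sup_\cC|\partial_w\partial_{w'}Q(M)|
\le C\iota^{-1/2}\sum_nn^24^{-n}.
\]
At $0$ we have $\partial_wQ(M)=-Q(H(w))$, which has variance $4$. The
first two derivatives of the $U_j$ are bounded on $\cC$. Markov's
inequality gives (a) with probability at least $1-\delta/4$.

(b) Since $J\preceq\eps^2\I$, both $\|TD(x)\ell\|_F$ and $\|V_1\|$ are
at most $C\eps\nI x$. Also
$\|V-I-V_1\|\le2\|TD(x)\ell\|^2\le C\eps\nI x|x|$. In $\mu$, write the
factor $D(x)$ in the $\I$-orthonormal basis and expand $M$ as before.
Each coefficient $\ell^TD(w)T^TH_{j_1}\cdots H_{j_n}z$ has second moment
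at most $\eps^2$. The terms with $n=0$ form $\mu_1$. Summing the others
shows that
$\E\sup_{\cC\setminus\{0\}}|\mu-\mu_1|/(\nI x|x|)\le C\eps$. Thus (b)
holds with probability at least $1-\delta/4$.

(c) Put $S=\tr(I-M)+z^T(M^2-M)z$ and $A_j=v_jMH_jM$. Then
\[
x^T\nabla U=\tfrac12S+\sum_jx_jU_j'(v_j).
\]
The prior of $v_j$ is a finite mixture of inverse gamma laws, so
$U_j'(v)=\bar a(v)/v-\bar b(v)/v^2$ with $\bar a(v),\bar b(v)\in[c,C]$.
Hence $x_jU_j'(v_j)=(1-1/v_j)(\bar a-\bar b/v_j)$, and
\begin{equation}\label{eq:prior}
\sum_jx_jU_j'(v_j)\ge cm^2-C .
\end{equation}

First fix $x$. For independent standard normal $z_i$ and real $a_i$,
\begin{equation}\label{eq:LM}
\Big|\sum_ia_i(z_i^2-1)\Big|\le2\Big(t\sum_ia_i^2\Big)^{1/2}+2t\max_i|a_i|
\end{equation}
with probability at least $1-2e^{-t}$. This follows as in \citet{LM}
from $\log\E e^{s(z_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$.

Let $\nu_i\in(0,m]$ be the eigenvalues of $M$ and put
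$a_i=(\nu_i\wedge2)(\nu_i-1)\le\nu_i^2-\nu_i$. In an eigenbasis of $M$,
\[
S\ge S_0+\sum_ia_i(z_i^2-1),\qquad
S_0=\sum_i(\nu_i-1)\{(\nu_i\wedge2)-1\}\ge\Psi .
\]
We have $\sum_ia_i^2\le4mS_0$ and $|a_i|\le2m$. Next,
$v_jM^{1/2}H_jM^{1/2}$ lies between $0$ and $I$ and has rank at most
$k_j$. So $\|A_j\|\le m$ and
$\tr A_j\le2k_j+\sum_i(\nu_i-2)_+\le2k_j+3\Psi$. By \eqref{eq:LM}, with
probability at least $1-2(r+2)e^{-t}$,
\begin{equation}\label{eq:point}
S\ge\tfrac12\Psi-12mt,\qquad z^TA_jz\le4k_j+6\Psi+3mt\quad\text{for all }j .
\end{equation}

To make this uniform in $x$ we use the following fact \citep{W,PR}: a
family of $n$ polynomials of degree at most $n'$ in $r+1$ variables
realizes at most $(Cnn')^{r+1}$ sign vectors. Fix an integer $i\ge1$ and
consider the region $i\le m(x)<i+1$. There the entries of $M$ and the
$A_j$ are bounded by $i+1$. Each is a polynomial of degree at most
$2N+1$ divided by $\det\{I+H(x)\}^2>0$. Classify the points of the
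region by rounding all these entries down to multiples of $(Ni)^{-10}$.
By the quoted fact there are at most $(Ni)^C$ classes, whatever the
design.

Apply \eqref{eq:point} at one point of each class, with $t$ a large
multiple of $\log(Ni)$. The total failure probability, summed over
classes and over $i$, is at most $1/N$. Also $|z|\le N$ with probability
at least $1-1/N$, and then $S$, $\Psi$ and $z^TA_jz$ vary by at most $C$
within a class. With \eqref{eq:prior} we obtain, for all $x$,
\[
x^T\nabla U\ge c\psi-Cm\log(Nm),\qquad
z^TA_jz\le C\{k_j+\psi+m\log(Nm)\}.
\]
Off $\cC$ we have $m\le C\sqrt\psi$ and $\psi\ge cC_0\log^2N$, so
$m\log(Nm)/\psi$ is as small as we please. This gives (c) off $\cC$. On
$\cC$ we have $m\log(Nm)\le Ck_j$, and (a) gives
$x^T\nabla U\ge\frac12\nI x^2-C\nI x\ge c\psi-C$. Finally,
$2/N\le\delta/2$ when $C_0$ is large.
\end{proof}

Write $\cA(t)=\{x:\nI x^2\le t\}$. This set lies in $\cC$ when
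$t\le c_0^2\iota$.

\begin{lemma}\label{lem:tail}
On $\Omega$, the posterior density of $\I^{1/2}x$ lies between
$ce^{-\nI x^2}$ and $Ce^{-\nI x^2/8}$ for $x\in\cC$. Moreover,
\[
\E_\pi\{\psi^2;\ \cA(t)^c\}\le Ce^{-ct}\quad\text{for }0\le t\le c_0^2\iota,
\]
and both $\E_\pi v_j^{-1}$ and $\E_\pi v_j^{-2}$ equal
$1+O(\iota^{-1/2})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:event}(a), $e^{U(0)-U(x)}$ obeys the stated bounds on
$\cC$. Use polar coordinates $x=se$ with $\nI e=1$. A ray leaves $\cC$
at some $s_0\ge c_0\sqrt\iota$. Put $W(s)=s^{r+1}\psi^2e^{U(0)-U}$. For
$s>s_0$, Lemma~\ref{lem:event}(c), \eqref{eq:psi} and \eqref{eq:inout}
give
\[
sW'(s)/W(s)\le C+6m-c\psi\le-1 .
\]
The integral of $W(s)/s$ over the rest of the ray is thus at most
$W(s_0)\le Ce^{-c\iota}$. So, in the coordinates $\I^{1/2}x$, the
normalizing constant of $e^{U(0)-U}$ lies in $[c,C]$, and the density
and tail bounds follow. Lastly, $|v_j^{-1}-1|$ and $|v_j^{-2}-1|$ are at
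most $C\iota^{-1/2}\nI x$ on $\cC$ and at most $C\psi$ elsewhere.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}\label{app:score}

Let $S_j=-\partial_j\log\pi(v_j\mid\xi)$. Given $\xi$, the $S_j$ are
independent with mean zero. Differentiation under the integral sign
gives Fisher's identity $\partial_jU=\E_\pi(S_j\mid x)$. In particular,
$\E_\pi\partial_wU=0$.

Given $\xi$, the law of $v_j$ is a mixture of densities proportional to
$v^{-\alpha-1}e^{-\vartheta/v}$, where $\alpha-k_j/2$ and
$\vartheta-|D_j\omega|^2/2$ lie in $[c,C]$. The squared score of one
component has mean $(\alpha+3)\E v^{-2}$. The score of the mixture is a
conditional mean of the component scores, so
\[
\E_\pi S_j^2\le(k_j/2+C)\,\E_\pi v_j^{-2}\le(1+C\iota^{-1/2})\,k_j/2 .
\]
For every square integrable $f(x)$,
\[
\langle\partial_wU,f\rangle^2
=\Big[\E_\pi\sum_jw_jS_j\{f-\E_\pi(f\mid\xi)\}\Big]^2
\le\cE(f)\sum_jw_j^2\,\E_\pi S_j^2 .
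\]
This is the upper bound on $\|\partial_wU\|_{-1}^2$.

For the lower bound, note that $\log v_j\in L^2(\pi)$, because the
likelihood is at most a multiple of $m^{N/2}$. Under one component,
$\log v_j$ has variance at most $1/(\alpha-1)$ and mean
$\log\vartheta-\Gamma'(\alpha)/\Gamma(\alpha)$. The component means
differ by at most $C/k_j+C/\min\vartheta$. The values of $\vartheta$ are
within a constant factor of each other, so
$\E_\pi(v_j^{-1}\mid\xi)\ge ck_j/\min\vartheta$. Consequently
\begin{equation}\label{eq:Elog}
\cE(\log v_j)\le\frac2{k_j-2}+\frac{C(1+\E_\pi v_j^{-2})}{k_j^2}
\le\frac2{k_j}\Big(1+\frac C{k_j}\Big).
\end{equation}
Take $f=\frac12\sum_jk_jw_j\log v_j$. Conditional independence and
\eqref{eq:Elog} give $\cE(f)\le\frac12(1+C/\iota)\,w^TKw$. Integration
by parts given $\xi$ gives
\[
\langle\partial_wU,f\rangle=\tfrac12\sum_jk_jw_j^2\,\E_\pi v_j^{-1}
\ge\tfrac12(1-C\iota^{-1/2})\,w^TKw .
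\]
Insert this $f$ in the variational formula for $\|\cdot\|_{-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:h}}\label{app:h}

Let $\E_\pi g=0$ and $\|g\|_4=1$. Take $\cA=\cA(C_1\log N)$, with $C_1$
so large that $\E_\pi(\psi^2;\cA^c)\le N^{-8}$. By
Lemma~\ref{lem:event}(b), on $\cA$
\begin{equation}\label{eq:small}
|\mu|+\|V-I\|\le C\eps\nI x ,
\end{equation}
which is as small as we please by \eqref{eq:cond}.

Let $\varphi_x$ be the $\mathrm N(\mu(x),V(x))$ density, so that
$\varphi_0$ is standard normal and $\bar\varphi=\E_\pi\varphi_x$ is the
posterior density of $\zeta$. By convexity,
\[
\int\frac{\varphi_0^2}{\bar\varphi}\le\frac1{\pi(\cA)}
\sup_{x\in\cA}\int\frac{\varphi_0^2}{\varphi_x}\le C .
\]
The Cauchy--Schwarz inequality then gives $\int g^2\varphi_0\le C$. For
$(\mu,V)$ near $(0,I)$, the first two derivatives of the normal density
in $(\mu,V)$, divided by $\varphi_0$, are bounded in $L^2(\varphi_0)$.
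So the mean of $g$ under $\mathrm N(\mu,V)$ has bounded first and second
derivatives there. With Lemma~\ref{lem:event}(b) and
$\eps\le C\iota^{-1/2}$, this gives, on $\cA$,
\begin{equation}\label{eq:taylor}
|h(x)-h(0)|\le C\eps\nI x,\qquad
|h(x)-h(0)-a^Tx|\le C\eps\,\iota^{-1/2}\nI x^2 .
\end{equation}
The first inequality implies $\nI w=|\I^{-1/2}a|\le C\eps$. Since
$w^T\I x=a^Tx$, Lemma~\ref{lem:event}(a) gives, on $\cA$,
\[
|\partial_wU(x)-\partial_wU(0)-a^Tx|\le C\eps\,\iota^{-1/2}(1+\nI x^2).
\]
Put $F=h-\partial_wU-h(0)+\partial_wU(0)$. By Lemma~\ref{lem:tail},
$\E_\pi(F^2;\cA)\le C\eps^2/\iota$.

For the complement, $h(0)$ and $\partial_wU(0)$ are bounded, and
$\E_\pi(h^2;\cA^c)\le\pi(\cA^c)^{1/2}$. From \eqref{eq:U} and $|z|\le N$
we have $|\nabla U|\le CN^2\psi$. Hence
$\E_\pi(F^2;\cA^c)\le CN^{-4}\le C\eps^2/\iota$. As $h-\partial_wU$ is
centered, its norm is at most $\|F\|_2$. \qed

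\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

By the lower density bound in Lemma~\ref{lem:tail}, the events
$\{x_j\le0\}$ and $\{x_j\ge s_j/2\}$ each have posterior probability at
least $c$. So $\Var_\pi(\log v_j)\ge cs_j^2$, and \eqref{eq:Elog} gives
$1/\gamma\ge ck_js_j^2$.

For the other inequality we turn the radial drift into an isoperimetric
inequality, in the spirit of \citet{BBCG}, and then use the conductance
argument of \citet{Lov}. Give the parameter space the Riemannian metric
\[
|w|_x^2=\sum_j\{k_j+\psi(x)\}\,w_j^2/v_j^2,
\]
with distance $\varrho$ and dual norm $|\cdot|_*$.

\emph{Nearby points have similar transitions.} Given $x$ and $z$, the
vector $D_j\omega/\sqrt{v_j}$ is normal on a space of dimension $k_j$.
Its covariance is at most $I$, and the squared length of its mean is
$v_jz^TMH_jMz$. By Lemma~\ref{lem:event}(c), its squared length has
variance at most $C(k_j+\psi)$. The score of the family $\pi(\xi\mid x)$
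in the direction $w$ is the centered version of
$\sum_jw_j|D_j\omega|^2/(2v_j^2)$, so its variance is at most
$C|w|_x^2$. Integrating along paths gives
\begin{equation}\label{eq:close}
\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}
\le\|\pi(d\xi\mid x)-\pi(d\xi\mid x')\|_{\rm TV}\le C\varrho(x,x').
\end{equation}

\emph{Isoperimetry.} Since $|x_j|/v_j\le m(|x_j|\wedge1)$, \eqref{eq:kappa}
and \eqref{eq:psi} give
\begin{equation}\label{eq:radial}
|x|_x^2\le6\kappa m^2\Psi+\psi^2\le C\kappa\psi^2 .
\end{equation}
On a ray $x=se$ with $\nI e=1$, put $W(s)=s^{r+1}e^{-U}/\psi$. By
Lemma~\ref{lem:event}(c), \eqref{eq:psi} and \eqref{eq:inout},
\[
-W'(s)\ge s^re^{-U}(c-C/\psi)\ge s^re^{-U}(c/2-C1_\cB),
\]
where $\cB=\cA(C_2)\subset\cC$ for a suitable $C_2$.

Let $f$ be bounded and $\varrho$-Lipschitz, let $f_\cB$ be its Lebesgue
average over $\cB$, and put $F=|f-f_\cB|$. On each ray,
\[
-\int_0^{s_1}FW'\,ds=\int_0^{s_1}F'W\,ds-F(s_1)W(s_1)
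\le\int_0^{s_1}|F'|W\,ds ,
\]
and $s|F'|\le|x|_x|\nabla f|_*$ almost everywhere. Let $s_1$ increase to
the end of the ray, integrate over $e$, and use \eqref{eq:radial}. The
result is
\[
\E_\pi F\le C\sqrt\kappa\,\E_\pi|\nabla f|_*+C\,\E_\pi(F;\cB).
\]
On $\cB$ the posterior density varies by a bounded factor, and
$|w|_x^2\le Cw^TKw\le C\kappa\nI w^2$. The $L^1$ Poincar\'e inequality
on a Euclidean ball, in the coordinates $\I^{1/2}x$, therefore bounds
the last term by $C\sqrt\kappa\,\E_\pi|\nabla f|_*$. Thus
\begin{equation}\label{eq:cheeger}
\E_\pi|f-f_\cB|\le C\sqrt\kappa\,\E_\pi|\nabla f|_* .
\end{equation}

\emph{Conductance.} Let $0<\pi(A)\le1/2$. Put
$A_1=\{x\in A:P(x,A^c)<1/4\}$ and $A_2=\{x\in A^c:P(x,A)<1/4\}$, and let
$A_3$ be the remaining set. By reversibility,
$\int_AP(x,A^c)\,d\pi\ge\pi(A_3)/8$.

If $\pi(A_1)\wedge\pi(A_2)\le\pi(A)/2$, then $\pi(A_3)\ge\pi(A)/2$.
Otherwise, note that $\varrho(A_1,A_2)\ge c_1$ by \eqref{eq:close}, and
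apply \eqref{eq:cheeger} to $f=1\wedge\{\varrho(\cdot,A_1)/c_1\}$. Its
gradient vanishes almost everywhere on $A_1\cup A_2$, so
$\pi(A)/2\le C\sqrt\kappa\,\pi(A_3)$. The conductance is therefore at
least $c/\sqrt\kappa$. The spectral gap of a reversible chain is at
least a universal multiple of its squared conductance \citep{LS}, so
$\gamma\ge c/\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:beta}}\label{app:beta}

If $X^TZ=0$, the kernel of $T$ is the orthogonal sum of the directions
that leave $u_1,\dots,u_r$ fixed and those that leave $\beta$ fixed. For
a function of $\beta$, the columns of $\ell$ lie in the first summand,
so $D_j\ell=0$ for $j\ge1$. Then \eqref{eq:trJ} gives
$\tr(\I^{-1}J)\le qs_0^2$. The multiplicity of the eigenvalue $x_0$
shows that $x^T\I x\ge\frac12\{N-\rank(X,Z)\}x_0^2$. Hence
$s_0^2\le2/\{N-\rank(X,Z)\}$, which proves the first part.

For the second part, let $t$ be the image under $T^\circ$ of the last
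column of $X$, placed in the block of $u_0$. Then $t$ has mean zero and
covariance $H_0^\circ$. The moment assumption gives
$\Var|t|^2\le2N_{\rm res}$, so $|t|^2\ge N_{\rm res}/2$ with probability
at least $1-8/N_{\rm res}$. On this event $X$ has full column rank. Put
$e=t/|t|$.

The standardized error contrasts of the smaller model equal
$T^\circ\omega+\sqrt{\lambda_0^*}\,\beta_pt$. So, up to a rotation, $T$
is the component of $T^\circ$ orthogonal to $e$, and
$\ell=(T^\circ)^Te$. It follows that $\I+J=\I^\circ$ and
$x^TJx\le|H^\circ(x)e|^2$. Now
\[
\E|H^\circ(x)t|^2\le\|H^\circ(x)\|_F^2=2x^T\I^\circ x .
\]
Sum over an $\I^\circ$-orthonormal basis and apply Markov's inequality.
With probability at least $1-\delta$ we get
$\tr\{(\I^\circ)^{-1}J\}\le C/N_{\rm res}\le1/2$. Both claims follow,
since $N_{\rm res}\le N$. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}\label{app:tvlem}

Constants in this proof are universal. Let $\tau=n\wedge\gamma^{-1}$. We
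may assume that $n\tau\eta^4$ is small, and hence that $\tau\eta^2$ is
small. Put $\cG=\{(x,\zeta):x\in\cA,\ R(x,\zeta)\le5/4\}$. For
$x\in\cA$ we have $(R1_\cG-1)^2\le C(\sqrt R-1)^2$, so
\begin{equation}\label{eq:chi}
\int(R1_\cG-1)^2\,d\pi_\zeta\le C\eta^2 .
\end{equation}

Kill the stationary chain at step $t$ unless $(x^{(t)},\zeta_t)$ and
$(x^{(t+1)},\zeta_t)$ both lie in $\cG$. It survives $n$ steps with
probability at least $1-2n\eta^4$. Let $f_t$ be the density of
$(\zeta_1,\dots,\zeta_t,x^{(t+1)})$ on the event of survival, with
respect to the product of the marginal laws. We regard $f_t$ as a random
function of $x$, with the $\zeta_i$ drawn independently from
$\pi_\zeta$, and write $\E_0$ for the corresponding expectation. Put
$Y_t=\int f_t\,d\pi$, and note that $f_0=1$.

Consider one step from $(f,Y)$ to $(f_+,Y_+)$, with the earlier draws
held fixed. If $x\to\xi\to x'$ is a stationary transition, then
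\begin{equation}\label{eq:filter}
f_+(x')\le(R1_\cG)(x',\zeta)\,\E\{f(x)\mid x',\zeta\},\qquad
Y_+\le\int f(x)(R1_\cG)(x,\zeta)\,\pi(dx).
\end{equation}
In particular, every $f_t$ is bounded.

\emph{The mass.} Let $\hat R=R1_\cG$ for $x\in\cA$ and $\hat R=1$
otherwise. Then $Y_+\le\hat Y=\int f\hat R\,d\pi$ and $\E_0\hat Y\le Y$.
Moreover,
\[
\hat Y-Y=Y\int(\hat R-1)\,d\pi+\int(f-Y)(\hat R-1)\,d\pi .
\]
The first integral is at most one in absolute value and equals
$\int(\hat R-R)\,d\pi$. Its second moment is thus at most
$\iint|\hat R-R|\le2\eta^4$. Apply the Cauchy--Schwarz inequality and
\eqref{eq:chi} to the second integral. Since
$\E_0\hat Y^2\le Y^2+\E_0(\hat Y-Y)^2$, we obtain
\begin{equation}\label{eq:mass}
\E_0Y_+^2\le(1+4\eta^4)Y^2+C_3\eta^2\,\Var_\pi f .
\end{equation}

\emph{The norm.} Write $\E\{f(x)\mid x',\zeta\}=Pf(x')+W$, where
$\E(W\mid x')=0$. As $x$ and $(x',\zeta)$ are independent given $\xi$,
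\[
\E W^2\le\|\E_\pi(f\mid\xi)\|_2^2-\|Pf\|_2^2=\langle f,(P-P^2)f\rangle
\le\tfrac12(\|f\|_2^2-\|Pf\|_2^2).
\]
Let $\bar R=R$ on $\cG$ and $\bar R=1$ elsewhere. Under the stationary
law of $(x',\zeta)$, \eqref{eq:chi} gives
$\E\{(\bar R-1)^2\mid x'\}\le C\eta^2$. Also
\[
\E(\bar R-1\mid x')=\int(R-1)^21_\cG\,d\pi_\zeta+\int(R-1)1_\cG\,d\pi_\zeta\le C\eta^2,
\]
because the last integral is nonpositive. By \eqref{eq:filter},
$\E_0\|f_+\|_2^2\le\E\{\bar R(Pf+W)^2\}$. The cross term is
\[
2\E\{(\bar R-1)\,Pf\;W\}\le C\eta^2\|f\|_2^2+\tfrac14\E W^2 .
\]
Hence
$\E_0\|f_+\|_2^2\le\|Pf\|_2^2+\frac32\E W^2+C\eta^2\|f\|_2^2$. Since
$\|f\|_2^2-\|Pf\|_2^2\ge\gamma\Var_\pi f$, we get, enlarging $C_3$ if
needed,
\begin{equation}\label{eq:norm}
\E_0\|f_+\|_2^2\le(1+C_3\eta^2)\|f\|_2^2-\tfrac\gamma4\,\Var_\pi f .
\end{equation}

\emph{Iteration.} Set $\theta_n=0$ and
$\theta_t=C_3\eta^2+(1-\gamma/4)\theta_{t+1}$. Then
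$\theta_t\le4C_3\tau\eta^2\le1$. Define
\[
\Lambda_t=\E_0\{(1-\theta_t)Y_t^2+\theta_t\|f_t\|_2^2\}
=\E_0\{Y_t^2+\theta_t\Var_\pi f_t\}.
\]
By \eqref{eq:mass} and \eqref{eq:norm},
\[
\Lambda_{t+1}\le(1+4\eta^4+C_3\eta^2\theta_{t+1})\,\E_0Y_t^2
+\theta_t\,\E_0\Var_\pi f_t\le(1+C\tau\eta^4)\Lambda_t .
\]
As $\Lambda_0=1$, we have $\E_0Y_n^2\le1+Cn\tau\eta^4$. With
$\E_0Y_n\ge1-2n\eta^4$ this gives $\E_0(Y_n-1)^2\le Cn\tau\eta^4$. The
density of $(\zeta_1,\dots,\zeta_n)$ without killing is at least $Y_n$,
so $\Delta_n\le\E_0(1-Y_n)_+\le C\eta^2\sqrt{n\tau}$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}

\emph{Upper bound.} Take $\cA=\cA(t)$ with $t=C_4\log(1/\eps)$ and $C_4$
large. Since $\eps\ge N^{-1/2}$, Lemma~\ref{lem:tail} applies and gives
$\pi(\cA^c)\le\eps^4/2$. The bound \eqref{eq:small} holds on $\cA$, so
there the squared Hellinger distance between $\varphi_x$ and $\varphi_0$
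is at most $C\eps^2t$. By convexity the same is true of $\bar\varphi$
and $\varphi_0$. The first condition of Lemma~\ref{lem:tv} thus holds
with $\eta^2=C\eps^2t\ge\eps^2$.

If $x\in\cA$ and $|\zeta|^2\le t$, then
$|\log(\varphi_x/\varphi_0)|\le C\eps t^{3/2}$, which is small. Since
$\bar\varphi\ge\E_\pi(\varphi_x;\cA)$, we get
$R=\varphi_x/\bar\varphi\le5/4$ at such points. Also
$\pi(|\zeta|^2>t\mid x)\le Ce^{-ct}\le\eps^4/2$ on $\cA$. This verifies
the second condition. Now apply Lemma~\ref{lem:tv} and
Proposition~\ref{prop:gap}.

\emph{Lower bound.} Center $g$. By \eqref{eq:taylor},
Lemma~\ref{lem:tail} and the boundedness of $g$, we have
$\|h\|_4\le C\eps$. Put $\Gamma_t=\langle h,P^th\rangle$. By the
spectral theorem, Proposition~\ref{prop:gap} and the hypothesis,
\[
\Gamma_t\ge\gamma\sum_{s\ge t}\Gamma_s
\ge\frac c\kappa\Big(\frac{\theta\kappa}2-Ct\Big)\eps^2\ge c\eps^2
\qquad\text{for }0\le t\le c_2\kappa .
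\]
Let $n_0=\lfloor\min(n,\ 2+c_2\kappa,\ \eps^{-2})\rfloor\ge2$ and
\[
W=\frac1{n_0}\Big\{\sum_{t=1}^{n_0}g(\zeta_t)\Big\}^2 .
\]
The mean of $W$ under the sampler exceeds its mean under independent
sampling by
\[
2\sum_{t=1}^{n_0-1}(1-t/n_0)\,\Gamma_{t-1}\ge cn_0\eps^2 .
\]
Under both laws $\E W^2\le C$. For the sampler, this is because
$\sum_t\{g(\zeta_t)-h(x^{(t)})\}$ is a martingale with bounded
increments, while
$\|\sum_th(x^{(t)})\|_4\le Cn_0\eps\le C\sqrt{n_0}$.

Suppose that under two laws a statistic has means that differ by
$\alpha$ and variances at most $s^2$. Centering it at the midpoint and
applying the Cauchy--Schwarz inequality shows that the laws are at total
variation distance at least $\alpha^2/(4s^2+\alpha^2)$.

If $\kappa\ge n\wedge\eps^{-2}$, then $n_0\asymp n\wedge\eps^{-2}$, and
the statistic $W$ gives $\Delta_n\ge c\min(1,n^2\eps^4)$. Otherwise
$n_0\asymp\kappa$, and we average $W$ over $\lfloor n/n_0\rfloor$
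consecutive batches. Under the sampler, batches that are $i\ge1$ apart
have correlation at most $(1-\gamma)^{(i-1)n_0}$, and $\gamma n_0\ge c$.
The average thus has variance at most $Cn_0/n$ under both laws, and
$\Delta_n\ge c\min(1,n\kappa\eps^4)$. In either case the claim follows.
\qed

\end{document}
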